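# When Drafts Cannot Catch Up: Minimax Regret Determines the Worst-Case Speed of Finite-Precision Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A draft model with small regret makes speculative decoding fast. We prove a converse that holds for every lossless decoder, whatever its drafter, update rule, draft tree or verification scheme. Let the target be an unknown member of an arbitrary class of models with finite-precision outputs, and let $\rho$ be the minimax cross-entropy regret per token of that class. We study the largest long-run number $S(M)$ of tokens per target call, in the worst case over targets and context maps, when one call evaluates $M$ prefixes. If $\rho=0$, then $S(M)=M$. Otherwise,

$$S(M)=(1+o(1))\,\frac{\log M}{\rho}\qquad (M\to\infty),$$

and for every $M$ the speed is $\log(1+\rho M)/\rho$ up to a factor logarithmic in the vocabulary size. Superlogarithmic acceleration in this model is therefore equivalent to online learnability. For greedy decoding we determine $S(M)$ exactly at every budget. The proof extracts from any class with positive regret rate a channel code of nearly that rate. It then uses the code to hide a path that parallel queries can follow only by guessing.

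## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves sequential calls to a language model by checking many guessed prefixes in one call. Each call also returns information about the target, which can be used to retrain the drafter (Liu et al., 2024). Qian et al. (2026) analyze this loop as online learning. They assume i.i.d. positions within a round and comparators that match the target. With $k$ drafted tokens and average regret $r$ per round, they obtain at least

$$\frac{k+1}{1+(k+1)\sqrt{r/2}}$$

tokens per call. They then improve $r$ through optimism and ensembles.

This shows that learning is sufficient for speed. To know how far the approach can be improved, we need to know whether it is also necessary. A decoder is much stronger than an online learner that reads text. It sees whole next-token distributions, and possibly hidden states. It also sees them on *rejected branches of its own choosing*, so it can experiment on the target. These powers might let it decode a class quickly even when every learner has linear regret on that class.

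Existing logarithmic speed limits do not exclude this. They concern deterministic drafts, a fixed drafter, or token-by-token verification with independently drawn next-token distributions (Pankratov & Alistarh, 2025; Pan, 2026). When the distributions are independent, a rejected branch says nothing about the true one. In a structured class it may say a great deal.

We show that, for finite-precision targets and worst-case contexts, regret determines the long-run speed.

1. **A sharp speed limit.** For every class with regret rate $\rho>0$, the best lossless decoder produces $(1+o(1))\log M/\rho$ tokens per call as $M\to\infty$ (Theorem 1).
2. **An equivalence.** A class has speed $M$ if it is online learnable, and speed $\Theta(\log M)$ otherwise (Corollary 1).
3. **An exact formula for greedy decoding.** The whole speed curve is determined by one integer, the smallest list size at which the class is online learnable (Theorem 2).
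4. **A limit on verification feedback.** On one class, feedback gives regret $O(\varepsilon^4)$ per token, yet every decoder has speed $O(\varepsilon^{-2}\log(1+\varepsilon^2M))$ (Corollary 2). For regret measured with feedback, a square-root dependence is thus unavoidable up to the logarithm.

**Organization.** Section 2 gives the model and the main theorem. Section 3 presents three instantiations, and Section 4 concludes. Related work and all proofs are in the appendices.

## 2 A Converse View from Online Learning

We first define the optimal speed of a class and then relate it to regret. Logarithms are natural unless a base is shown, and $\log_+=\max\{\log,0\}$.

### 2.1 Problem Formulation

Let $\mathcal V$ be a vocabulary of size $V\ge2$, let $\mathcal X$ be a set of contexts, and let $\mathcal A$ be a set of outputs. Each output $a$ determines a next-token distribution $p_a$. It may also carry other data, such as logits or hidden states.

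A *target class* is a nonempty set $\mathcal F$ of functions $\mathcal X\to\mathcal A$. A *context map* $\phi:\mathcal V^*\to\mathcal X$ assigns a context to each prefix. The target $f$ generates $N$ tokens with law

$$P^N_{f,\phi}(y)=\prod_{i=1}^N p_{f(\phi(y_{<i}))}(y_i).$$

**Assumption 1 (Finite Precision).** The set $\mathcal A$ is finite.

We make no assumption on $\mathcal X$ or $\mathcal F$.

A *decoder with budget $M$* is a randomized algorithm that knows $\mathcal F$, $\phi$ and $N$, but not $f$. It obeys three rules.

- In each call it submits at most $M$ prefixes $y$ and receives $f(\phi(y))$ for each.
- After each call, the set of all prefixes submitted so far is prefix-closed. Old branches may be kept and extended.
- It returns $Y\sim P^N_{f,\phi}$, for every $f\in\mathcal F$, having submitted all proper prefixes of $Y$.

Computation and memory are free. Define

$$T_N(M)=\sup_\phi\ \inf_{\text{decoder}}\ \sup_{f\in\mathcal F}\ \mathbb E[\text{number of calls}],\qquad S(M)=\lim_{N\to\infty}\frac{N}{T_N(M)}.$$

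After producing $Y$, we can run a second decoder for the shifted map $\phi(Y\,\cdot)$. Hence $T_N$ is subadditive and the limit exists. Clearly $1\le S(M)\le M$.

Algorithm 1 of Qian et al. (2026), with any update rule, is a decoder with $M=k+1$. Its acceleration rate is its number of tokens per call divided by $\alpha k+1$, where $\alpha$ is the relative cost of drafting. Upper bounds on $S$ therefore bound its worst-case long-run acceleration.

### 2.2 From Regret to a Speed Limit

The minimax regret of the class and its rate are

$$\mathrm{Reg}_N=\sup_\phi\ \min_Q\ \max_{f\in\mathcal F}\ \mathrm{KL}(P^N_{f,\phi}\,\|\,Q),\qquad \rho=\lim_{N\to\infty}\frac{\mathrm{Reg}_N}{N}\in[0,\log V].$$

Here $Q$ ranges over laws on $\mathcal V^N$, and the limit again exists by subadditivity. By the chain rule, $\mathrm{Reg}_N$ is the expected cumulative cross-entropy regret against the target for a learner that knows $\phi$ and observes *only the tokens*.

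To turn regret into an obstacle for decoders, we work with blocks of $n$ tokens. A *block context* is a map $\xi:\mathcal V^{<n}\to\mathcal X$, and a *block output* is a map $z:\mathcal V^{<n}\to\mathcal A$. Let $\mathcal A_n$ be the finite set of block outputs, so that $\mathcal A_1=\mathcal A$. Write

$$f(\xi)=f\circ\xi,\qquad P_z(y)=\prod_{i\le n}p_{z(y_{<i})}(y_i).$$

For nonempty $B\subseteq\mathcal A_n$, a *$B$-tree of depth $m$* consists of block contexts $(\xi_u)_{u\in B^{<m}}$ and targets $(f_\sigma)_{\sigma\in B^m}$ in $\mathcal F$ such that

$$f_\sigma(\xi_u)=z\quad\text{whenever } uz \text{ is a prefix of }\sigma .$$

This is a Littlestone tree with the same labels at every node. Call $B$ *persistent* if $B$-trees of every depth exist.

An *$(n,b,\delta)$-code* is a persistent set $B\subseteq\mathcal A_n$ of size $b\ge2$, together with a map $\mathrm{dec}:\mathcal V^n\to B$, such that $P_z(\mathrm{dec}=z)\ge1-\delta$ for all $z\in B$. Finally, let $H^2(p,q)=\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2$.

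**Lemma 1 (Regret Yields Codes).** *Under Assumption 1:*

*(a) If $\rho>0$, then for all $\eta\in(0,\rho)$ and $\delta\in(0,1/2)$ there is an $(n,b,\delta)$-code with $\log b\ge n(\rho-\eta)$.*

*(b) A persistent pair $\{a,a'\}\subseteq\mathcal A$ with $p_a\ne p_{a'}$ gives an $(n,2,1/18)$-code with $n\le 8/H^2(p_a,p_{a'})$. If $\rho>0$, some persistent pair has $H^2(p_a,p_{a'})\ge\rho/(2+\log V)$.*

**Lemma 2 (Codes Limit Speed).** *Under Assumption 1, suppose that an $(n,b,\delta)$-code exists. Let $K\ge1$ be an integer with $\beta=(K+2)\delta<1/3$. Then for every $M$,*

$$S(M)\le\frac{(K+3)\,n}{1-3\beta}\left(3+\frac{\log_+(M/n)}{K\log b}\right).$$

These lemmas and a matching decoder give the main result.

**Theorem 1 (Optimal Acceleration).** *Under Assumption 1, every target class satisfies the following.*

*(i) If $\rho=0$, then $S(M)=M$ for all $M$.*

*(ii) If $\rho>0$, then $\displaystyle\lim_{M\to\infty}\frac{S(M)}{\log M}=\frac1\rho$.*

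*(iii) If $\rho>0$, then for all $M$, with absolute constants $c,C>0$,*

$$c\,\frac{\log(1+\rho M)}{\rho}\ \le\ S(M)\ \le\ C\log V\cdot\frac{\log(1+\rho M)}{\rho}.$$

For a fixed vocabulary, speed thus grows linearly until $M$ is of order $1/\rho$, and logarithmically afterwards.

**Remark 1 (What Does Feedback Buy?).** The decoders that attain Theorem 1 draft from a minimax law $Q$, which reads only text. They use target outputs only for verification. In the worst case, training on those outputs cannot improve the leading constant.

**Remark 2 (Why Finite Precision?).** The bounds in (iii) do not depend on $|\mathcal A|$, but finiteness is needed. If each output could also carry the name of $f$, one call would identify the target. Then $S(M)=M$, while $\rho$ is unchanged.

**Remark 3 (The Vocabulary Factor).** The factor $\log V$ in (iii) is necessary up to $\log\log V$. For each $v\ne0$, let output $a_v$ give token $v$ with probability $1/M$ and token $0$ otherwise. Let $\mathcal F$ contain all functions on an infinite domain. Independent uniform outputs at distinct contexts show that $\rho\ge\log(V-1)/M$. Hence $\log(1+\rho M)/\rho=O(M\log\log V/\log V)$ for large $V$. Drafting zeros nevertheless gives $S(M)\ge(1-1/e)M$.

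## 3 The Speed Limit with Instantiations

### 3.1 Acceleration and Online Learnability

Call $\mathcal F$ *online learnable* if some deterministic learner, predicting $p_{f(x_t)}$ and then being told it, makes a uniformly bounded number of mistakes. This is equivalent to finite multiclass Littlestone dimension of $\{x\mapsto p_{f(x)}:f\in\mathcal F\}$ (Littlestone, 1988; Daniely et al., 2015).

**Corollary 1.** *Under Assumption 1, the following are equivalent:*

1. *$\mathcal F$ is online learnable;*
2. *$\rho=0$;*
3. *$S(M)=M$ for all $M$;*
4. *$S(M)/\log M$ is unbounded as $M\to\infty$.*

In particular, no class has an intermediate speed such as $\sqrt M$ or $\log^2M$.

### 3.2 Greedy Decoding

Most experiments of Qian et al. (2026) use greedy decoding, in which every $p_a$ is a point mass. Let $b$ be the smallest integer such that a deterministic online learner, announcing a list of $b$ tokens and then being told the correct token, misses a uniformly bounded number of times. Write

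$$M=1+b+\dots+b^{h-1}+r,\quad 0\le r<b^h,\qquad s_b(M)=h+\frac r{b^h}.$$

**Theorem 2 (Exact Greedy Speed).** *Under Assumption 1, if every $p_a$ is a point mass, then $\rho=\log b$ and $S(M)=s_b(M)$ for every $M$.*

**Remark 4 (Two Parameters Can Be Too Many).** Consider logits $\langle c_v,x-w\rangle$, where the $c_v$ are distinct unit vectors in the plane and $w\in\mathbb R^2$ is unknown. Given any nonempty open set of parameters, a context $x$ inside it makes each of the $V$ tokens the greedy choice on a nonempty open subset. Hence $b=V$. With any finite-precision feedback, $S(M)=1+(M-1)/V<2$ for $M\le V$. The softmax loss of this model is convex and Lipschitz in $w$, so those properties alone do not guarantee a substantial greedy speedup.

### 3.3 Regret with Verification Feedback

Theorem 1 depends on the first power of the regret, whereas the bound of Qian et al. (2026) has a square root. Their learner is shown the target's distributions. For such learners a square root is unavoidable, even with draft trees and arbitrary verification.

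**Corollary 2.** *Let $\mathcal V=\{0,1\}$, $\mathcal A=\{+,-\}$ and $p_\pm(1)=(1\pm\varepsilon)/2$, where $0<\varepsilon\le1/2$. Let $\mathcal F$ be the thresholds on $\mathbb R$, with $f_w(x)=+$ exactly when $x\le w$.*

*For every $\phi$ and $N$, some learner that sees the target's outputs at earlier positions of the text has, against every $f$, expected cross-entropy regret at most*

$$3\varepsilon^4N+3\varepsilon^2\log(N+1).$$

*Nevertheless, $S(M)\le256\,\varepsilon^{-2}\log_2(1+\varepsilon^2M)$ for every $M$.*

We count regret per token here, because rounds depend on the decoder.

## 4 Conclusion

For finite-precision targets and worst-case contexts, the link between speculative decoding and online learning holds in both directions. Full long-run speed is possible exactly for online learnable classes. For every other class, the coefficient of $\log M$ in the optimal speed is the reciprocal of the minimax regret rate. The exact speed at a fixed budget for stochastic targets remains open.

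## A Related Work

### A.1 Speculative Decoding

**Evolving drafts.** Liu et al. (2024) distill the target during deployment, and Qian et al. (2026) derive speed from regret. Hou et al. (2025) and Liu et al. (2026) study regret for choosing among given drafters. Our converse places no restriction on how drafts are formed.

**Speed limits.** Yin et al. (2024) relate rejections to total variation. Pankratov & Alistarh (2025) obtain $\log M$ divided by the target's entropy, for deterministic drafts and i.i.d. next-token distributions. Pan (2026) obtains $\log M$ divided by cross-entropy for a fixed drafter on dependent text. He also proves a converse for token-by-token verifiers when each prefix draws a fresh distribution.

**Comparison with existing methods.** Those logarithmic laws are the closest results to Theorem 1. What is new here is a converse for every class and every decoder, with the regret rate as the exact constant. Our matching decoder uses familiar ideas: verification of whole sequences (Sun et al., 2025; Anari et al., 2025) and the analogy with channel simulation (Kobus & Gündüz, 2025).

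### A.2 Online Learning and Coding

Lemma 3 below adapts the list version of Littlestone's algorithm due to Moran et al. (2023). Lemma 4 uses the expert construction of Ben-David et al. (2009). Lemma 5 is a variant of the Ramsey theorem for incomparable pairs of Fioravanti et al. (2024); see Hanneke et al. (2025) for Ramsey results on trees of higher arity. Code extraction follows Feinstein (1954). Backtracking to correct errors comes from noisy search (Feige et al., 1994).

## B Proofs

### B.1 Auxiliary Lemmas

Fix $n$. For a set $U$ of block contexts and $G\subseteq\mathcal F$, let $d_B(U,G)$ be the supremum of the depths of $B$-trees with contexts in $U$ and targets in $G$. Set it to $-1$ if $G$ is empty. We omit $U$ when it is unrestricted, and write $G_{\xi\to z}=\{f\in G:f(\xi)=z\}$. For $m\ge0$,

$$d_B(U,G)\ge m+1\iff \exists\,\xi\in U\ \ \forall z\in B:\ d_B(U,G_{\xi\to z})\ge m. \tag{1}$$

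Nonempty subsets of persistent sets are persistent. Each singleton $\{f(\xi)\}$ is persistent. Every persistent set is contained in $\{f(\xi):f\in\mathcal F\}$ for a single $\xi$, namely the root of one of its trees.

**Lemma 3 (List Rule).** *There are a finite $d$ and a deterministic online rule with the following properties. Given $\xi_t$, it announces a list $L_t\subseteq\mathcal A_n$ that is empty or persistent. Its state changes only at a miss, $f(\xi_t)\notin L_t$, when it is told $f(\xi_t)$. It has at most $d$ misses for every $f\in\mathcal F$ and every sequence of block contexts.*

*Proof.* For nonempty $G$, let $\Phi(G)$ be the sum of $d_B(G)$ over all nonempty, non-persistent $B\subseteq\mathcal A_n$. This is a nonnegative integer, and each summand is monotone in $G$. Start with $G=\mathcal F$. Given $\xi$, announce

$$L=\{z: G_{\xi\to z}\ne\emptyset,\ \Phi(G_{\xi\to z})=\Phi(G)\}.$$

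If $L$ were nonempty and not persistent, then $d_L(G_{\xi\to z})=d_L(G)<\infty$ for all $z\in L$, contradicting (1).

At a miss, replace $G$ by $G_{\xi\to f(\xi)}$. This retains $f$ and decreases $\Phi$, so $d=\Phi(\mathcal F)$ suffices. ∎

Let $\mathrm{Cap}(B)=\min_Q\max_{z\in B}\mathrm{KL}(P_z\|Q)$. The redundancy–capacity theorem (Cover & Thomas, 2006, Theorem 13.1.1) states that this equals the maximum of $I(Z;Y)$ over laws of $Z$ on $B$, where $Y\sim P_Z$.

**Lemma 4 (Capacity).** *For every $n$, some persistent $B\subseteq\mathcal A_n$ has $\mathrm{Cap}(B)\ge n\rho$.*

*Proof.* Let $c_n$ be the largest capacity of a persistent subset of $\mathcal A_n$. Fix $\phi$ and split $mn$ tokens into $m$ blocks. The context $\xi_t$ of block $t$ is determined by the earlier blocks.

A *script* lists at most $d$ pairs $(t,z)$ with distinct times. There are at most $E=(1+m|\mathcal A_n|)^d$ scripts. Each defines a law on texts as follows. Simulate the list rule, treating the listed pairs as its misses. Predict block $t$ by $P_z$ if $(t,z)$ is listed, and otherwise by a fixed minimizer in $\mathrm{Cap}(L_t)$. Where this is undefined, predict uniformly. Let $Q$ be the average of these laws.

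Fix $f$. Let $\widetilde Q_t$ be the prediction made when the rule is run with its true misses. It depends only on $f$ and the earlier blocks, and $\mathrm{KL}(P_{f(\xi_t)}\|\widetilde Q_t)\le c_n$.

For each text $y=y^{(1)}\cdots y^{(m)}$, the true misses form a script. Hence $Q(y)\ge E^{-1}\prod_t\widetilde Q_t(y^{(t)})$. The chain rule gives

$$\mathrm{Reg}_{mn}\le mc_n+d\log(1+m|\mathcal A_n|).$$

Divide by $m$ and let $m\to\infty$. ∎

Call a $B$-tree *sealed* if, whenever $u=wzu'$ and $\sigma=wz'\sigma'$ with distinct $z,z'\in B$, the output $f_\sigma(\xi_u)$ depends only on $(w,z,z')$. A query on a wrong branch of a sealed tree reveals nothing about $\sigma$ beyond the first disagreement.

**Lemma 5 (Sealed Trees).** *If $B$ is persistent, sealed $B$-trees of every depth exist.*

*Proof.* We may assume $b=|B|\ge2$. Write $d=d_B$.

**Step 1: Splitting targets.** *If $G=G_1\cup\dots\cup G_r$ and $d(U,G)\ge rm$, then $d(U,G_i)\ge m$ for some $i$.*

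Take a tree of depth $rm$. If every node at depth $m$ has a target from $G_1$ below it, then $d(U,G_1)\ge m$. Otherwise some subtree of depth $(r-1)m$ avoids $G_1$, and we use induction on $r$.

**Step 2: Splitting contexts.** *If $U=U_1\cup\dots\cup U_r$ and $d(U,G)\ge\sum_i m_i$ with all $m_i\ge0$, then $d(U_i,G)\ge m_i$ for some $i$.*

Use induction on $\sum_i m_i$. The claim is trivial if some $m_i=0$. Otherwise take a root $\xi$ from (1), say $\xi\in U_j$. Apply the induction hypothesis to each $G_{\xi\to z}$, with $m_j$ decreased by one. If some $z$ yields an index $i\ne j$, we are done. If all yield $j$, then (1) gives $d(U_j,G)\ge m_j$.

**Step 3: Sealing one pair.** Let $r=|\mathcal A_n|$ and $g(m)=m\,r^{b^{rm}}$. *If $d(U,G)$ and $d(U',G')$ are at least $g(m)$, there are $U_0\subseteq U$ and $G_0'\subseteq G'$ such that $d(U_0,G)\ge m$, $d(U',G_0')\ge m$, and $f(\xi)$ is constant over $\xi\in U_0$ and $f\in G_0'$.*

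Let $U_1$ be the set of contexts of a tree of depth $rm$ in $(U,G)$, so that $|U_1|\le b^{rm}$. Partition $G'$ by restriction to $U_1$, and choose $G_0'$ by Step 1. Partition $U_1$ by the common value of the targets in $G_0'$, and choose $U_0$ by Step 2.

**Step 4: Recursion.** We find finite numbers $D_m$ such that $d(U,G)\ge D_m$ guarantees a sealed tree of depth $m$ in $(U,G)$. Set $D_0=0$. Let $D_{m+1}-1$ be the result of applying $g$ to $D_m$ a total of $b(b-1)$ times.

Given $d(U,G)\ge D_{m+1}$, take a root $\xi$ from (1) and set $(U_z,G_z)=(U,G_{\xi\to z})$. For each ordered pair $z\ne z'$ in turn, shrink $U_z$ and $G_{z'}$ by Step 3. Shrinking preserves any constancy already obtained.

At the end, $d(U_z,G_z)\ge D_m$ for every $z$, and evaluation is constant on $U_z\times G_{z'}$ for all $z\ne z'$. Attach a sealed tree of depth $m$ from each $(U_z,G_z)$ below $\xi$. The resulting tree is sealed. ∎

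### B.2 Proof of Lemma 1

**Part (a).** Large capacity alone does not give a reliable code for a single block. We first show that the information density concentrates.

**Step 1: Upper tail.** Let $\epsilon=\eta\delta/8$. Choose $n_0$ with $\mathrm{Reg}_{n_0}+\log2\le(\rho+\epsilon)n_0$, and let $n=mn_0$.

By Lemma 4 there are a persistent $B_0\subseteq\mathcal A_n$ and a law $\mu$ on it with $I(Z;Y)\ge n\rho$. Write

$$P_\mu=\sum_z\mu(z)P_z,\qquad \iota=\log\frac{P_Z(Y)}{P_\mu(Y)}.$$

All members of $B_0$ are outputs of targets at one block context $\xi$. Define a law $Q$ on $\mathcal V^n$ in sub-blocks of $n_0$ tokens. On each sub-block, use the equal mixture of the uniform law and a minimax law for the corresponding shift of $\xi$.

For $z\in B_0$ and $Y\sim P_z$, the quantity $\log(P_z(Y)/Q(Y))$ is a sum of $m$ terms. Each has conditional mean at most $(\rho+\epsilon)n_0$. Almost surely, each has absolute value at most

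$$\kappa=n_0\log(1/p_{\min})+\log(2V^{n_0}),$$

where $p_{\min}$ is the smallest positive value of any $p_a(v)$. The centered terms are martingale differences with variance at most $\kappa^2$. Therefore

$$\mathbb E\Big(\log\frac{P_Z(Y)}{Q(Y)}-(\rho+\epsilon)n\Big)_+\le\kappa\sqrt m .$$

Also, $\mathbb E\log_+(Q(Y)/P_\mu(Y))\le\mathbb E[Q(Y)/P_\mu(Y)]\le1$. Since $\kappa$ does not depend on $m$, for large $m$ we obtain

$$\mathbb E(\iota-(\rho+\epsilon)n)_+\le\epsilon n.$$

**Step 2: Lower tail.** As $\mathbb E\iota\ge\rho n$, Step 1 gives $\mathbb E((\rho+\epsilon)n-\iota)_+\le2\epsilon n$. Let $\Gamma=e^{(\rho-\eta/2)n}$. Markov's inequality yields

$$\Pr(\iota\le\log\Gamma)\le4\epsilon/\eta=\delta/2.$$

**Step 3: Extracting the code.** Let $E_z=\{y:P_z(y)>\Gamma P_\mu(y)\}$, so that $P_\mu(E_z)\le1/\Gamma$. Start with $B=\Omega=\emptyset$. While some $z\in B_0$ has $P_z(E_z\setminus\Omega)\ge1-\delta$, add $z$ to $B$, decode $E_z\setminus\Omega$ as $z$, and add $E_z$ to $\Omega$.

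At termination, $P_z(E_z)\le1-\delta+P_z(\Omega)$ for all $z\in B_0$. Averaging over $\mu$ gives

$$1-\delta/2\le1-\delta+|B|/\Gamma .$$

Thus $|B|\ge\delta\Gamma/2\ge e^{n(\rho-\eta)}>1$ for large $m$. The set $B$ is persistent because $B\subseteq B_0$. Extend the decoding map arbitrarily outside $\Omega$.

**Part (b).** Write $H^2=H^2(p_a,p_{a'})\le2$ and set $n=\lceil2\log(18)/H^2\rceil\le8/H^2$. Replace each context in an $\{a,a'\}$-tree by the corresponding constant block context. This gives a persistent pair with laws $p_a^{\otimes n}$ and $p_{a'}^{\otimes n}$. Each error probability of the likelihood-ratio test is at most

$$\sum_y\sqrt{p_a^{\otimes n}(y)\,p_{a'}^{\otimes n}(y)}=(1-H^2/2)^n\le1/18.$$

For the second claim, take a persistent $B\subseteq\mathcal A$ with $\mathrm{Cap}(B)\ge\rho$. For each token $v$, choose $a_v\in B$ maximizing $p_a(v)$, and put $q=V^{-1}\sum_vp_{a_v}$. Then $p_a\le Vq$ for all $a\in B$.

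We use a standard comparison of KL and Hellinger distance (cf. Birgé & Massart, 1998). The function $F(s)=2s^2\log s-s^2+1$ satisfies $F(1)=F'(1)=0$, and $F''\le4+2\log V$ on $(0,\sqrt V]$. Hence $F(s)\le(2+\log V)(s-1)^2$ on $[0,\sqrt V]$. Substituting $s=\sqrt{p_a/q}$ and using the convexity of $H^2$ gives

$$\rho\le\max_{a\in B}\mathrm{KL}(p_a\|q)\le(2+\log V)\max_{a,a'\in B}H^2(p_a,p_{a'}).\qquad∎$$

### B.3 Proof of Lemma 2

We construct a context map that reads a secret from the target's own text. A typical text reveals the secret at a steady rate, while one call reveals little of it.

**Step 1: The hard instance.** Let $(B,\mathrm{dec})$ be the code, and fix distinct $z_0,z_1\in B$. Elements of $W=B^K$ are called *words*. A *state* is a sequence $v=(w_1,\dots,w_j)$ of words, and it corresponds to the node

$$\langle v\rangle=z_0z_1w_1\ z_0z_1w_2\cdots z_0z_1w_j .$$

By Lemma 5, take a sealed $B$-tree of depth $(K+2)m$. Draw the secret $\theta$ uniformly from $W^m$ and use the target $f_{\langle\theta\rangle}$.

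Let $N=m(K+3)n$. The text has $m$ phases, each of $K+3$ blocks. The initial state is empty. A phase that starts in state $v$ consists of:

1. One *idle* block with context $\xi_\emptyset$. Its output is $z_0$ for every $\theta$.
2. Two *test* blocks, with contexts $\xi_{\langle v\rangle}$ and $\xi_{\langle v\rangle z_0}$.
3. $K$ *message* blocks. The $i$-th has context $\xi_{\langle v\rangle z_0z_1\hat z_1\cdots\hat z_{i-1}}$, where $\hat z_l$ is the decoding of the $l$-th message block.

If the test blocks decode to $z_0$ and $z_1$, in that order, append the word $\hat z_1\cdots\hat z_K$ to the state. Otherwise delete the last word, if there is one.

Every phase starts with at most $m-1$ words, so all these nodes exist. The rules define a context map that does not depend on $\theta$.

A prefix belongs to the block containing its next token. Call it *active* if this is a test or message block, and *idle* otherwise. Prefixes of length at least $N$ receive the first context of $\xi_\emptyset$ and count as idle.

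**Step 2: The text reveals the secret.** Let $j(v)$ be the length of the longest common prefix of $v$ and $\theta$. Define

$$\Psi(v)=j(v)-2\,(|v|-j(v)).$$

Suppose that $v$ is a prefix of $\theta$. With probability at least $1-\beta$, all $K+2$ decodings are correct and $\Psi$ increases by one. Otherwise it decreases by at most two. Its expected increase is at least $1-3\beta$.

Suppose that $v$ is not a prefix of $\theta$. Both test nodes leave $\langle\theta\rangle$ at the same place and in the same direction. Since the tree is sealed, they have the same output $z\in\mathcal A_n$. The test therefore passes with probability

$$P_z(\mathrm{dec}=z_0)\,P_z(\mathrm{dec}=z_1)\le1/4 .$$

Passing decreases $\Psi$ by two, and failing increases it by two. The expected increase is at least one.

Since $j\ge\Psi$, the state $v_{\rm last}$ at the start of the last phase satisfies

$$\mathbb E\,j(v_{\rm last})\ge(1-3\beta)(m-1). \tag{2}$$

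**Step 3: Queries do not reveal later words.** Fix a decoder and condition on its random seed. For an active prefix $y$, let $v(y)$ be the state at the start of its phase. Let $J_t$ be the maximum of $j(v(y))$ over active prefixes submitted in the first $t$ calls, or $-1$ if there are none.

Consider an active $y$, and let $j=j(v(y))$. *Changing $\theta$ after its first $j+1$ words changes neither $j$ nor the output at $y$.* The claim about $j$ is immediate. For the output, let $u$ be the tree node of the block of $y$. There are two cases.

- If $u$ is a prefix of $\langle\theta\rangle$, the block output is the next symbol of $\langle\theta\rangle$. This symbol lies within $\langle\theta_{\le j+1}\rangle$.
- Otherwise the first disagreement lies within $\langle\theta_{\le j+1}\rangle$, and sealing determines the output.

Outputs at idle prefixes do not depend on $\theta$.

Let $\mathcal H_t$ consist of the transcript of the first $t$ calls, the values $J_0,\dots,J_t$, and $\theta_{\le J_t+1}$. By induction over the calls, every secret with the same first $J_t+1$ words produces the same $\mathcal H_t$. Given $\mathcal H_t$, the remaining words are therefore independent and uniform.

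**Step 4: Progress in one call.** Put $s=\theta_{\le J_t+1}$. Call a string $y^\circ$ a *candidate* if it satisfies three conditions:

- it consists of a whole number of phases;
- its resulting state strictly extends $s$;
- call $t+1$ submits an active prefix in the phase that begins at $y^\circ$.

The set of candidates is determined by $\mathcal H_t$.

States change by one word at a time, so an earlier phase of any candidate began in state $s$. The active prefixes of that phase have $j=J_t+1$, and hence were not submitted in the first $t$ calls. By prefix closure, neither was $y^\circ$ or any extension of it.

Call $t+1$ must therefore submit $n$ idle prefixes in the phase beginning at $y^\circ$. These sets are disjoint for different candidates, so there are at most $M/n$ candidates.

For $i\ge1$, the event $J_{t+1}\ge J_t+1+i$ requires a candidate whose state matches the next $i$ words of $\theta$. Step 3 and a union bound give

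$$\mathbb E[J_{t+1}-J_t\mid\mathcal H_t]\le1+\sum_{i\ge1}\min\Big\{1,\frac Mn\,b^{-Ki}\Big\}\le3+\frac{\log_+(M/n)}{K\log b}=:\Delta .$$

**Step 5: The number of calls.** Let $T$ be the number of calls. Whether call $t+1$ is made is determined by $\mathcal H_t$. Summing over $t$ and averaging over the seed gives $\mathbb E[J_T+1]\le\Delta\,\mathbb ET$.

All proper prefixes of the returned text have been submitted, so $J_T\ge j(v_{\rm last})$ for that text. It has the target's law, so (2) applies. Consequently

$$\mathbb ET\ge(1-3\beta)\,m/\Delta .$$

This is an average over $\theta$, and hence a lower bound on $T_N(M)$. Substitute $N=m(K+3)n$ and let $m\to\infty$. ∎

### B.4 Proof of Theorem 1

**Step 1: Upper bounds on speed.** Suppose $\rho>0$. Fix $\eta\in(0,\rho)$ and $K\ge4$. Apply Lemmas 1(a) and 2 with $\delta=1/(K(K+2))$. The code does not depend on $M$, so

$$\limsup_{M\to\infty}\frac{S(M)}{\log M}\le\frac{K+3}{(K-3)(\rho-\eta)} .$$

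Letting $K\to\infty$ and $\eta\to0$ gives the upper bound in (ii).

For an $(n,2,1/18)$-code, Lemma 2 with $K=1$ gives $S(M)\le8n(3+\log_2(M/n))$ when $M\ge n$. When $M<n$, we have $S(M)\le M\le n\log_2(1+M/n)$. In both cases,

$$S(M)\le32\,n\log_2(1+M/n). \tag{3}$$

The right side increases with $n$. Lemma 1(b) supplies $n\le8(2+\log V)/\rho$, which gives the upper bound in (iii).

**Step 2: The case $\rho=0$.** For the remaining steps, fix $\phi$ and $N$, let $Q$ be a minimax law, and write $P=P^N_{f,\phi}$. Then $\mathrm{KL}(P\|Q)\le\mathrm{Reg}_N$.

Run standard speculative sampling (Leviathan et al., 2023) with $M-1$ tokens drafted from $Q$. It is lossless. Apart from the final call, each call either contains a rejection or produces $M$ tokens.

A position that is tested is rejected with conditional probability equal to the total variation distance between the two next-token laws. By Pinsker's inequality, Cauchy–Schwarz and the chain rule, the expected number of rejections is at most $\sqrt{N\,\mathrm{Reg}_N/2}$. Thus

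$$1/S(M)\le1/M+\sqrt{\rho/2}.$$

This is the per-token counterpart of the bound of Qian et al. (2026), and it proves (i).

**Step 3: A decoder for large budgets.** Fix an integer $1\le L\le M$ and real numbers $\lambda>1$ and $\tau\ge1$. Let $x$ be the text produced so far. For a continuation $y$, define

$$r(y)=\frac{P(y\mid x)}{Q(y\mid x)},\qquad \pi(y)=\sum_vP(v\mid xy)\,\mathbf 1\{r(yv)>e^\lambda\},$$

with $r(y)=0$ when $P(y\mid x)=0$. The next *segment* ends at the first continuation $yv$, with $v$ a token, for which at least one of the following holds:

- (E1) $r(yv)>e^\lambda$;
- (E2) the sum of $\pi(y')$ over all prefixes $y'$ of $y$, including $y$, is at least $\tau$;
- (E3) $|yv|=L$ or $|xyv|=N$.

Call $y$ *open* if the segment has not ended at or before $y$. For open $y$, we have $r(y)\le e^\lambda$. Let $\omega(y)$ be the target probability that the next token ends the segment.

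Along any path, all open prefixes but the last have $\omega=\pi$, and these values sum to less than $\tau$. Hence, along any path,

$$\sum_{y\text{ open}}r(y)\,\omega(y)\le\Gamma:=(\tau+1)e^\lambda .$$

A *trial* draws a draft of length $\min\{L,N-|x|\}-1$ from $Q(\cdot\mid x)$. It submits $xy$ for every prefix $y$ of the draft, using at most $L$ queries. The answers determine $r$, $\pi$ and $\omega$ on these prefixes.

The trial selects at most one open prefix, choosing $y$ with probability $r(y)\omega(y)/\Gamma$. If it selects $y$, it draws $v$ from $P(\cdot\mid xy)$ conditioned on ending the segment. A given segment $yv$ is thus returned with probability

$$Q(y\mid x)\,r(y)\,P(v\mid xy)/\Gamma=P(yv\mid x)/\Gamma .$$

So a trial succeeds with probability $1/\Gamma$, and a successful trial has exactly the target's segment law.

Run $I=\lfloor M/L\rfloor$ independent trials per call and keep the first success, repeating the call if all trials fail. The concatenated segments have law $P$, and all their proper prefixes have been submitted. The expected number of calls per segment is at most

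$$(1-e^{-I/\Gamma})^{-1}\le1+\Gamma/I.$$

**Step 4: Counting segments.** Let $X$ be the number of segments satisfying (E1). Given $x$, let $P'$ and $Q'$ be the laws of the next segment under $P$ and $Q$, using the same stopping rule. Since $r\log r-r+1\ge0$,

$$\mathrm{KL}(P'\|Q')=\mathbb E_{Q'}[r\log r-r+1]\ge(\lambda-1)\,P'(\mathrm{E1}).$$

The log-ratios of the segments sum to $\log(P(Y)/Q(Y))$. Therefore $(\lambda-1)\,\mathbb EX\le\mathrm{Reg}_N$.

At each position, $\pi$ is the conditional probability of (E1). Its sum over the text thus has expectation $\mathbb EX$. It follows that the expected number of segments satisfying (E2) is at most $\mathbb EX/\tau$. At most $N/L+1$ segments satisfy (E3). Letting $N\to\infty$ gives

$$\frac1{S(M)}\le\left(1+\frac{(\tau+1)e^\lambda}{\lfloor M/L\rfloor}\right)\left(\frac1L+\frac{(1+1/\tau)\rho}{\lambda-1}\right). \tag{4}$$

**Step 5: Choosing parameters.** For (ii), take

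$$\tau=\log M,\qquad L=\lceil\log^2M\rceil,\qquad \lambda=\log M-4\log\log M.$$

The right side of (4) is $(1+o(1))\rho/\log M$, as required.

For (iii), put $u=\rho M$ and $\tau=1$. There are three cases.

- If $u\le e^4$, take $L=M$ and $\lambda=2$. Then $S(M)\ge cM\ge c\log(1+u)/\rho$.
- If $\rho>M$, then $\log(1+u)/\rho\le\log(1+\rho^2)/\rho\le1\le S(M)$.
- Otherwise $e^2<\sqrt u\le M$. Take $L=\lceil M/\sqrt u\rceil$ and $\lambda=\frac12\log u$. Then $\lfloor M/L\rfloor\ge\sqrt u/4$ and $\lambda-1\ge\frac14\log u$, so
$$1/S(M)\le9\,(\rho/\sqrt u+8\rho/\log u)\le81\rho/\log u.\qquad∎$$

### B.5 Proof of Corollary 1

Statements 2–4 are equivalent by Theorem 1. Statements 1 and 2 depend only on the functions $x\mapsto p_{f(x)}$. In comparing them, we may therefore assume that $a\mapsto p_a$ is injective.

Suppose that $\mathcal A$ has no persistent pair. Lemma 3 with $n=1$ gives lists of size at most one, and hence a finite mistake bound. Lemma 4 gives $\rho=0$.

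Suppose instead that a persistent pair exists. Its trees force arbitrarily many mistakes. Lemma 1(b) and (3) give $S(M)=O(\log M)$, so $\rho>0$ by Theorem 1(i). ∎

### B.6 Proof of Theorem 2

**Step 1: Identifying $b$.** Let $b'$ be the largest number of distinct tokens produced by a persistent subset of $\mathcal A$. Choose a persistent $B$ consisting of $b'$ outputs with distinct tokens, and identify each output with its token.

Take a sealed $B$-tree of depth $N$. Set $\phi(y)=\xi_y$ for $y\in B^{<N}$, and $\phi(y)=\xi_\emptyset$ for all other $y$. The target $f_\sigma$ then generates $\sigma$. There are $(b')^N$ such texts, so $\rho\ge\log b'$. Lemma 4 with $n=1$ gives $\rho\le\log b'$.

Since $\rho$ depends only on the tokens, $b'$ is unchanged when outputs are replaced by their tokens. For that class, Lemma 3 gives a bounded number of misses with lists of size $b'$. The $B$-trees force arbitrarily many misses for shorter lists. Hence $b=b'$.

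**Step 2: Upper bound on speed.** Use the instance from Step 1 with $\sigma$ uniform, and fix the decoder's seed. Let $J_t$ be the length of the longest proper prefix of $\sigma$ submitted in the first $t$ calls, or $-1$ if there is none.

By prefix closure and sealing, changing $\sigma$ after position $J_t+1$ changes neither the transcript nor $J_t$. Given these and $\sigma_{\le J_t+1}$, the remaining symbols are therefore uniform.

A submitted string that extends $\sigma_{\le J_t+1}$ by $i$ symbols of $B$ is a proper prefix of $\sigma$ with probability at most $b^{-i}$. There are $b^i$ possible strings of this kind. The sum of the $M$ largest such weights is $s_b(M)$, so the expected increase of $J_t$ in one call is at most $s_b(M)$.

Since $J_t$ must rise from $-1$ to $N-1$, we get $T_N(M)\ge N/s_b(M)$.

**Step 3: A matching decoder.** At each call, freeze the rule of Lemma 3 with $n=1$. Grow a $b$-ary tree from the current text. The children of each node are the tokens of the list at its context, padded to $b$ tokens. Submit levels $0,\dots,h-1$ and a uniformly random set of $r$ nodes at level $h$. Follow the target's tokens through the submitted nodes.

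If the true path has a miss in levels $0,\dots,h-1$, give the first such miss to the rule. At most $d$ calls are of this kind, and whether a call is of this kind does not depend on the random set.

Every other call produces $h$ tokens, and one more with probability $r/b^h$. Stop once there are at least $N$ tokens, and truncate. At most $N+M$ tokens are produced in total, so

$$T_N(M)\le d+(N+M)/s_b(M).\qquad∎$$

### B.7 Proof of Corollary 2

**Step 1: Regret with feedback.** Fix $\phi$, $N$ and a prior on $f$. Let $a_t$ be the output at position $t$, and write $\mathrm{Ent}$ for Shannon entropy.

Given the text, its $N$ contexts are fixed, and thresholds label them in at most $N+1$ ways. Hence

$$\mathrm{Ent}(a_1,Y_1,\dots,a_N,Y_N)\le N\log2+\log(N+1).$$

By the chain rule, the left side equals $\sum_t\mathrm{Ent}(a_t\mid a_{<t},Y_{<t})+N\,\mathrm{Ent}(p_+)$. Bounding KL by $\chi^2$ gives $\log2-\mathrm{Ent}(p_+)\le\varepsilon^2$. Therefore

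$$\sum_t\mathrm{Ent}(a_t\mid a_{<t},Y_{<t})\le\varepsilon^2N+\log(N+1).$$

Let the learner predict $p_+$ or $p_-$, according to which output is more probable given the past. Its error probability is at most the conditional entropy of $a_t$. Each error costs

$$\mathrm{KL}(p_+\|p_-)=\mathrm{KL}(p_-\|p_+)=\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2 .$$

This proves the regret bound on average under every prior.

For fixed $\phi$ and $N$, there are finitely many target behaviors and finitely many deterministic learners with predictions in $\{p_+,p_-\}$. The minimax theorem for finite games gives a randomized learner that meets the bound for every $f$.

**Step 2: Speed.** Binary search shows that $\{+,-\}$ is persistent. Moreover,

$$H^2(p_+,p_-)=2-2\sqrt{1-\varepsilon^2}\ge\varepsilon^2.$$

Lemma 1(b) gives an $(n,2,1/18)$-code with $n\le8/\varepsilon^2$, and (3) gives the claim. ∎

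## C Limitation

Our results are worst-case over context maps and take $N\to\infty$ before $M\to\infty$. The hard maps come from a Ramsey argument and need not resemble natural language. Every finite class has $\rho=0$, so the results do not measure the transient cost of learning it. They are consistent with practical gains from verification feedback on particular workloads.

We count target calls only, and we do not claim that the minimax drafter is computationally efficient. Lossy semantic verification, as used in the reasoning experiments of Qian et al. (2026), lies outside the model.
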